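# Regression Trees Without Their Leaves: Split Thresholds Determine the Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree stores thresholds and node means, and the means are known to contain an estimate of the gradient of the regression function $f$. In this article we erase the means and ask what remains. We find that the offset of a CART threshold from the center of its node measures the ratio of a second derivative of $f$ to a first. When the population tree is consistent for an analytic $f$, its thresholds determine $f$ up to scale and shift unless $f=a(x_{-B})+b(x_{-B})\psi(x_B)$ for a proper subset $B$ of the variables. For monotone $f$ this describes the exceptions exactly. We then consider one CART tree fit to $N$ noisy observations of a generic monotone $f\in C^{r+2}([0,1]^P)$. A convex program that sees only the partition recovers $f$ and its gradient, up to scale and shift, at the uniform rate $(\log N/N)^{r/(3r+P+5)}$. The exponent approaches $1/3$ in every dimension as the smoothness grows.

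## 1 Introduction

Part of the appeal of a regression tree is its simple division of labor. The thresholds decide which observations belong together, and the node means say what to predict for them. Wycoff (2025) showed that the means also say something about derivatives: the difference of two sibling means, divided by half the width of their parent, estimates a partial derivative. This gives trees access to gradient-based tools such as Active Subspaces and Integrated Gradients.

The threshold separating the two siblings does not appear in that formula, and the accompanying theory treats splits chosen without looking at the response. But CART (Breiman et al., 1984) does look at the response. It is natural to wonder whether this unused part of the tree holds differential information of its own.

In this article we study the *skeleton* of a tree: its split variables and thresholds, with all means, counts and impurities deleted. The functions $f$ and $\alpha f+\beta$ have the same skeleton for $\alpha\ne0$, so the units of the response are lost. We will see that usually nothing else is.

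Our contributions are the following.

1. We extract from each threshold an estimate of $\partial_p^2f/\partial_pf$, and show that a skeleton confines a monotone $f$ to a linear space of dimension at most $2^P$.
2. We characterize the analytic monotone functions that their thresholds determine up to scale and shift. The uniqueness half needs no global monotonicity.
3. We reconstruct $f$, its gradient and its active subspace from the skeleton of one CART tree grown on noisy data. For $f\in C^4$ the reconstruction converges faster than any piecewise-constant function on the nodes it uses.

Section 2 reviews related work and Section 3 introduces the estimators. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Derivatives and Split Points in Regression Trees

Wycoff (2025) proves consistency of the tree-based gradient estimator for median splits made in cyclic order, and mentions greedy splits and higher derivatives as future directions. The error bound there is of order at least $N^{-1/(P+4)}$ for every choice of depth. For CART's own predictions, Xu, Cai and Tan (2026) obtain nearly minimax pointwise rates for Hölder exponents up to one, under structural assumptions.

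The first-order condition for an optimal threshold, equation (1) below, is well known. Ishwaran (2015) uses it to study splitting rules and observes that they respond to curvature, and Klusowski (2019) uses it to control node sizes. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) show that a sample threshold converges at the cube-root rate. These works pass from the function to the splits. We know of no earlier treatment of the inverse problem.

### 2.2 Reconstruction from Released Trees

Ferry et al. (2024) reconstruct training sets from the class counts stored in a forest, and Kuboyama (2026) recovers training responses from the leaf values of a boosted model. Takahashi et al. (2023) infer class labels from knowledge of which records share a node. Our reconstruction sees no counts, values or records, and its target is the regression function.

### 2.3 Risk Aversion and Utility Independence

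Up to sign, $f''/f'$ is the risk aversion coefficient of Pratt (1964), and it determines a function of one variable up to scale and shift. In several variables, the form $a(x_{-B})+b(x_{-B})\psi(x_B)$ is known as utility independence (Keeney, 1973), usually with $b>0$. This classical form turns out to be the obstruction in our problem. The coordinatewise ratios alone do not suffice to prove this, as Section 5.2 shows.

## 3 Integro-Differentiation of Thresholds

Let $Q=[0,1]^P$, and write $g_p$ and $g_{pp}$ for partial derivatives. Node $i$ is a closed box $[l^i,u^i]$ with center $c^i$, side lengths $w^i_p$ and longest side $w^i$. It splits along variable $\sigma_i$ at threshold $\tau^i$. We drop $i$ when it is clear.

Consider splitting a box along $p$ at $\tau\in(l_p,u_p)$. Put $d_l=\tau-l_p$, $d_r=u_p-\tau$ and $s=d_l/w_p$. For a function $g$, let $\mu_l(g)$ and $\mu_r(g)$ be its uniform averages over the two children, and let $\bar g(t)$ be its average over the slice $x_p=t$ of the box. The *gain* of the split is
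$$\Delta_g=s(1-s)\big(\mu_r(g)-\mu_l(g)\big)^2 .$$
A *population CART tree* for $f$ is an infinite binary tree rooted at $Q$ in which every split maximizes $\Delta_f$ over $(p,\tau)$. A *sample CART tree* maximizes
$$\hat\Delta=\frac{n_ln_r}{(n_l+n_r)^2}(\hat\mu_r-\hat\mu_l)^2,$$
formed from the counts and sample means of the children and set to zero if a child is empty. Ties are broken arbitrarily.

### 3.1 Differentiation

The gain equals $s\mu_l^2+(1-s)\mu_r^2$ minus a constant. Differentiating gives
$$\frac{d\Delta_g}{ds}=(\mu_r-\mu_l)\big(\mu_l+\mu_r-2\bar g(\tau)\big).\tag{1}$$
At a maximizing threshold the second factor vanishes. Indeed, if the first factor vanishes there, then the gain along $p$ is identically zero and $\bar g$ is constant.

We therefore attach to node $i$ a linear functional and a number:
$$L_ig:=\frac{6\big(\mu_l(g)+\mu_r(g)-2\bar g(\tau)\big)}{d_l^2+d_r^2},\qquad \hat\kappa_i:=\frac{3(d_l-d_r)}{d_l^2+d_r^2}.$$
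Both are computable from the skeleton. With $p=\sigma_i$, Taylor expansion gives $L_ig\approx g_{pp}-\hat\kappa_ig_p$ on a small node. As $L_if=0$ in a population tree, $\hat\kappa_i$ estimates
$$\kappa_p:=f_{pp}/f_p .$$

### 3.2 Integration

Each threshold is thus one linear equation in $f$. Let $\mathcal C$ be the Banach space of continuous $g$ on $Q$ with continuous $g_p$ and $g_{pp}$, normed by
$$\|g\|_*=\|g\|_\infty+\max_p\big(\|g_p\|_\infty+\|g_{pp}\|_\infty\big).$$
For an infinite tree $T$, define
$$W(T)=\{g\in\mathcal C: L_ig=0\text{ for every node } i\}.$$
This space contains every $g\in\mathcal C$ for which all thresholds of $T$ are optimal along their split variables. In particular, it contains every $g\in\mathcal C$ having $T$ as a population CART tree.

For a finite tree we solve the equations approximately. Let $e_1=(1,0,\dots,0)$.

> **Algorithm 1: Threshold-Based Reconstruction.**
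> Input: a skeleton, an integer $r\ge1$ and a scale $h>0$.
> 1. Let $I_h$ be the set of internal nodes with $w^i\ge h$.
> 2. Let $J(g)=\max_{i\in I_h}|L_ig|+h^r\|g\|_{C^{r+2}}$.
> 3. Among functions with $g(0)=0$ and $g(e_1)=1$, return any $\hat g$ with $J(\hat g)\le2\inf J$.

The problem is convex, and $\hat g$ may be taken to be a polynomial. Its target is
$$f^\circ=\frac{f-f(0)}{f(e_1)-f(0)}.$$

## 4 Asymptotic Analysis

The assumptions are listed in the Appendix. We call $f$ *monotone* if it satisfies Assumption 2, that is, if it is $C^3$ and no partial derivative vanishes on $Q$. *Analytic* means real analytic on a neighborhood of $Q$.

**Theorem 4.1.** *Let $T$ be a population CART tree for a monotone $f$. Uniformly over nodes $i$ and points $x$ of node $i$, with $p=\sigma_i$,*
$$\hat\kappa_i=\kappa_p(x)+O(w^i),\qquad \tau^i=c^i_p+\frac{(w^i_p)^2}{12}\,\kappa_p(x)+O\big((w^i)^3\big).$$
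*Every $g\in W(T)$ is an affine function of $f$ on each axis-parallel line, and $\dim W(T)\le2^P$.*

The bound $2^P$ is attained (Section 5.3). Our main result says when the dimension takes its smallest possible value, two.

Call $f$ *reducible* if, for some nonempty proper subset $B\subset\{1,\dots,P\}$,
$$f(x)=a(x_{-B})+b(x_{-B})\,\psi(x_B).$$
Equivalently, the slices $f(\cdot,x_{-B})$ span at most one dimension modulo constants. Otherwise call $f$ *irreducible*.

**Theorem 4.2.** *Let $T$ be a population CART tree for an analytic $f$. Suppose $T$ has a node on which no partial derivative of $f$ vanishes.*

*(a) If $f$ is irreducible, the analytic members of $W(T)$ are exactly the functions $\alpha f+\beta$.*

*(b) If $f$ is reducible and every split has positive gain, there is an analytic $g$, not of this form, for which every threshold of $T$ is optimal along its split variable.*

*For analytic monotone $f$, we have $W(T)=\operatorname{span}\{1,f\}$ if and only if $f$ is irreducible.*

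The required node exists whenever $f$ depends on every variable and the piecewise-constant fits of $T$ converge to $f$ in $L^2$ (Remark A.4). So if the tree with its means recovers an irreducible analytic function, the tree without them does too, up to units.

We turn to finite samples. Call a monotone $f$ *identifiable* if $W(T)=\operatorname{span}\{1,f\}$ for each of its population CART trees. Irreducible analytic monotone functions are identifiable by Theorem 4.2. For each $k\ge3$, identifiable functions are open and dense among the monotone functions in $C^k$ (Proposition A.6).

**Theorem 4.3.** *Let $r\ge1$ be an integer and let $f\in C^{r+2}(Q)$ be identifiable.*

*(a) Applied to a population CART tree with $h$ small enough, Algorithm 1 gives $\|\hat g-f^\circ\|_*\le Ch^r$.*

*(b) Apply it to a sample CART tree with $h=(\log N/N)^{1/(3r+P+5)}$. Under Assumptions 0, 1 and 2, for all large $N$, with probability at least $1-1/N$,*
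$$\|\hat g-f^\circ\|_*\le C\left(\frac{\log N}{N}\right)^{\frac{r}{3r+P+5}}.$$

The norm controls the function, the gradient and the diagonal of the Hessian, up to the boundary of $Q$. No sample splitting or balance constraint is used, and the tree may be fully grown.

For comparison, any piecewise-constant function on the partition cut by $I_h$ has uniform error of order at least $h$, whereas the reconstruction has error $O(h^r)$. The exponent in (b) exceeds $1/(P+4)$, the best available from the gradient bound of Wycoff (2025), when $r(P+1)>P+5$. This holds for $r\ge3$ and every $P\ge2$. When $r(P-1)>P+5$ it also exceeds $1/(P+2)$, the Lipschitz minimax exponent that is the usual benchmark for a tree's own predictions. These gains use smoothness that a piecewise-constant fit cannot exploit.

Corollary A.8 carries the rate over to Active Subspaces and Integrated Gradients, and shows that two node means suffice to restore the units.

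## 5 Examples

### 5.1 A Quadratic

For $f(x)=x^2$ on $[0,1]$, the root gain is $\tau(1-\tau)(1+\tau)^2/9$, which is largest at $\tau=(1+\sqrt{17})/8$. Then $\hat\kappa_0=1/\tau$, which is exactly $f''(\tau)/f'(\tau)$.

### 5.2 Functions with a One-Dimensional Active Subspace

Let $f(x)=\phi(v^\top x)$ be analytic and monotone, with $P\ge2$. Then $\kappa_p=v_p(\phi''/\phi')(v^\top x)$. Reducibility forces $\partial_q\kappa_p=0$ for $p\in B$ and $q\notin B$, so $\phi''/\phi'$ must be constant. Hence $f$ is identifiable unless $\phi$ is linear or exponential, up to scale and shift. Those two cases are reducible.

The logistic function $f=e^{x_1+x_2}/(1+e^{x_1+x_2})$ is instructive. The function
$$g=e^{-x_2}f=e^{x_1}(1-f)$$
has the same ratios $\kappa_1$ and $\kappa_2$ as $f$. The leading-order offsets of Theorem 4.1 cannot separate $f$ from $g$, yet the exact thresholds do.

### 5.3 A Least Informative Tree

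If $f$ is monotone and affine in each variable separately, every threshold is a midpoint, and the split variable maximizes $w_p|f_p(c)|$. If also $\big|\log_2|f_p|+p/P\big|<1/(2P)$ on $Q$ for each $p$, the variables are split in cyclic order. An open subset of a $2^P$-dimensional space therefore shares one skeleton. It is the population version of the cyclic median tree analyzed by Wycoff (2025).

### 5.4 Interactions that CART Never Sees

Let $P=3$ and $f=x_1+u(x)$, where $\int_0^1u\,dx_2=\int_0^1u\,dx_3=0$. CART bisects along $x_1$ forever, whatever $u$ is. This family has irreducible members, for instance with $u=\sum_{j=1}^3x_1^{j-1}\ell_j(x_2)\ell_j(x_3)$ and $\ell_j$ the Legendre polynomials on $[0,1]$. So the hypothesis on $T$ in Theorem 4.2 cannot simply be dropped.

## 6 Discussion

**Summary:** Each CART threshold is a linear measurement of the regression function. We determined when these measurements fix the function up to units, and inverted them at a polynomial rate under noise.

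**Limitations:** We assume uniform inputs and fixed dimension, and the rates require monotonicity. The constant in Theorem 4.3 comes from compactness and is not explicit. We do not claim that the exponent is optimal, and we have run no numerical experiments. Theorem 4.2(b) concerns thresholds only. The choice of split variables might remove some of the ambiguity, although in Section 5.3 it does not.

**Conclusions:** For a typical smooth monotone function, nearly all the node means of a tree are asymptotically redundant. Publishing a partition while withholding its values should not be expected to hide the shape of the response surface.

**Future Work:** We use only nodes on which signal dominates noise. Smaller nodes are far more numerous, and pooling them might pass the exponent $1/3$. Dependent inputs and forests are other natural next cases.

## A Proofs

We first list the assumptions. Constants $C$, and those implicit in $O(\cdot)$, may depend on $f$, $P$, $r$ and the noise level, but never on the node, $h$ or $N$.

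**Assumption 0.** *In the sample tree, every node with $w^i\ge h$ and at least two observations is split at a maximizer of $\hat\Delta$.*

Nothing is required of smaller nodes, so a fully grown tree qualifies.

**Assumption 1.** *The pairs $(x_n,y_n)$ are i.i.d., with $x_n$ uniform on $Q$ and $y_n=f(x_n)+\epsilon_n$. For some $v<\infty$ and all real $t$, $\mathbb E[e^{t\epsilon_n}\mid x_n]\le e^{vt^2/2}$.*

This includes binary responses, for which $\hat\Delta$ is proportional to the Gini gain.

**Assumption 2.** *$f\in C^3(Q)$, and $0<m\le|f_p|\le M$ on $Q$ for every $p$.*

### A.1 Preliminaries

**Lemma A.1.** *For each node, with $p=\sigma_i$, there is a probability measure $\nu_i$ on $[l_p,u_p]$ such that, for all $g\in\mathcal C$,*
$$L_ig=\int\bar g''\,d\nu_i-\hat\kappa_i\,\bar g'(\tau).\tag{2}$$

*Proof.* Taylor's formula with integral remainder gives
$$\mu_r-\bar g(\tau)=\frac{d_r}{2}\bar g'(\tau)+\int_\tau^{u_p}\frac{(u_p-t)^2}{2d_r}\,\bar g''(t)\,dt,$$
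$$\mu_l-\bar g(\tau)=-\frac{d_l}{2}\bar g'(\tau)+\int_{l_p}^{\tau}\frac{(t-l_p)^2}{2d_l}\,\bar g''(t)\,dt.$$
The two kernels have masses $d_r^2/6$ and $d_l^2/6$. Add and normalize. ∎

Under Assumption 2 we have $|\bar f'|\ge m$. Solving (2) for $\hat\kappa_i$ gives, for any split and any $x$ in the node,
$$\hat\kappa_i=\kappa_p(x)+O\big(w^i+|L_if|\big).\tag{3}$$

Put $\theta=(m/4M)^2$, and call a split *regular* if $\min(d_l,d_r)\ge\theta w$.

**Lemma A.2.** *Suppose Assumption 2 holds.*

*(a) Bisecting the longest side of a box gives $\sqrt{\Delta_f}\ge mw/4$. Every split with $\sqrt{\Delta_f}\ge mw/8$ is regular.*

*(b) On a path of regular splits from the root, every node has all sides at least $\theta w$. The longest side $w'$ after $j$ further generations satisfies*
$$\theta^jw\le w'\le\theta^{-1}(1-\theta)^{j/P}w.$$
*There is $j_0=j_0(\theta,P)$ such that every variable is split in any $j_0$ consecutive generations.*

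*Proof.* The centers of the children are $w_p/2$ apart, and $\bar f'$ has constant sign and modulus in $[m,M]$. So $|\mu_r-\mu_l|\in[mw_p/2,Mw_p/2]$, which means
$$\tfrac m2\sqrt{d_ld_r}\le\sqrt{\Delta_f}\le\tfrac M2\sqrt{d_ld_r}.\tag{4}$$
Part (a) follows, using $d_l,d_r\le w$.

In (b), the bound on the sides and the lower bound on $w'$ follow by induction. Each split multiplies the volume by at most $1-\theta$, so $(\theta w')^P\le(1-\theta)^jw^P$. If some variable is not split in those $j$ generations, then $w'\ge\theta w$, which bounds $j$. ∎

In particular, all splits of a population tree for a monotone function are regular. Next, write $R_pg=g_{pp}-\kappa_pg_p$ and $\|Rg\|=\max_p\|R_pg\|_\infty$.

**Lemma A.3.** *Under Assumption 2, every $g\in\mathcal C$ satisfies*
$$\|g\|_*\le C\Big(\|Rg\|+\max_{z\in\{0,1\}^P}|g(z)|\Big).$$
*If $\|Rg\|=0$, then $g$ is an affine function of $f$ on each axis-parallel line, and $g$ is analytic if $f$ is.*

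*Proof.* On a segment crossing $Q$ in direction $p$ we have $(g_p/f_p)_p=R_pg/f_p$. Hence $g_p=\lambda f_p+O(\|Rg\|)$ for a constant $\lambda$. Integrating bounds $|\lambda|$ by a constant times the sum of $\|Rg\|$ and the two endpoint values of $|g|$. The same bound follows for $g$, $g_p$ and $g_{pp}$ on the segment. Apply this to edges, then to two-dimensional faces, and so on, to bound $\|g\|_\infty$. One more application bounds the derivatives.

If $\|Rg\|=0$ and $x^0,x^1$ are the endpoints of the segment through $x$, then
$$g(x)=g(x^0)+\frac{f(x)-f(x^0)}{f(x^1)-f(x^0)}\big(g(x^1)-g(x^0)\big).$$
Using this for $p=1,\dots,P$ expresses $g$ as a combination of its vertex values. The coefficients are analytic when $f$ is. ∎

### A.2 Proof of Theorem 4.1

Since $L_if=0$, the first expansion is (3). For the second, note that
$$\tau-c_p=\hat\kappa_i\,\frac{d_l^2+d_r^2}{6},\qquad d_l^2+d_r^2=\frac{w_p^2}{2}+2(\tau-c_p)^2.$$
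The first identity gives $\tau-c_p=O(w^2)$. Substituting the second into the first then gives the expansion.

Let $g\in W(T)$, and fix $x$ and $p$. By Lemma A.2, arbitrarily small nodes contain $x$ and split along $p$. Passing to the limit in (2) gives $R_pg(x)=0$. By Lemma A.3, $g$ is affine in $f$ on axis-parallel lines and is determined by its $2^P$ vertex values. ∎

### A.3 Proof of Theorem 4.2

Suppose $f=a+b\psi$ on a box where $f$ depends on $x_B$. We may take $\psi$ to be a nonconstant slice of $f$, and solve for $a$ and $b$ by evaluating at two values of $x_B$ where $\psi$ differs. Then $a$, $b$ and $\psi$ are defined on all of $Q$ and are as smooth as $f$. In particular, an analytic function that is reducible on such a box is reducible on $Q$.

**Part (b).** Take $g=f+\varepsilon\psi$ with $\varepsilon\ne0$. For a split along $p\notin B$, the function $\bar g-\bar f$ is constant, so the gains agree. For $p\in B$, let $\bar b$ be the mean of $b$ on the node. Along $p$ we have
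$$\Delta_f=\bar b^2\Delta_\psi,\qquad \Delta_g=(\bar b+\varepsilon)^2\Delta_\psi .$$
Positive gain gives $\bar b\ne0$, so the threshold maximizes $\Delta_\psi$ and hence $\Delta_g$. Finally, $\psi\notin\operatorname{span}\{1,f\}$, because it is nonconstant and omits a variable on which $f$ depends.

**Part (a).** Restrict to the given node and rescale it to $Q$. By analytic continuation, it suffices to prove the following statement, which together with (b) also gives the last sentence of the theorem:

> If $f$ is analytic and monotone and $g\in W(T)\setminus\operatorname{span}\{1,f\}$, then $f$ is reducible.

By Section A.2 and Lemma A.3, $g$ is analytic and $g_p=\lambda_pf_p$, where $\lambda_p$ is analytic and $\partial_p\lambda_p=0$. Constants in this proof may depend on $g$. Steps 1 to 3 will show that
$$\partial_q\lambda_p\cdot\partial_q\kappa_p\cdot\partial_p\kappa_q\equiv0\qquad(p\ne q).\tag{5}$$
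Step 4 deduces reducibility. In Steps 1 to 3, fix $p$ and put $F_q=\partial_q\lambda_p\,\partial_q\kappa_p$, so that $F_p=0$.

**Step 1: The next term of a threshold equation.** Let node $i$ split along $p$. Let $z=x_{-p}$ be uniform on its cross-section, and put
$$\ell(z)=\int f_{pp}(t,z)\,d\nu_i(t)-\hat\kappa_if_p(\tau,z).$$
By (2), $\mathbb E\ell=L_if=0$ and $\mathbb E[\lambda_p\ell]=L_ig=0$. Hence $\operatorname{Cov}(\lambda_p,\ell)=0$.

Both functions have uniformly bounded derivatives up to order two. By Theorem 4.1, for any $x$ in the node and $q\neq p$,
$$\partial_q\ell=f_{ppq}(x)-\kappa_p(x)f_{pq}(x)+O(w)=f_p(x)\,\partial_q\kappa_p(x)+O(w).$$
Linearize both functions at the center of the node. The coordinates $z_q$ are independent with variances $w_q^2/12$, so the covariance equals $\frac1{12}f_p(x)\sum_qw_q^2F_q(x)+O(w^3)$. Therefore
$$\sum_qw_q^2F_q(x)=O(w^3).\tag{6}$$
The terms of this sum could cancel. To separate them, we study how the shapes of the nodes vary over the tree.

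**Step 2: Limiting shapes.** Let $n^i_q$ count the splits along $q$ above node $i$, and put $H^i_q=2^{n^i_q}w^i_q$. By Theorem 4.1, a split along $q$ multiplies $H_q$ by $1\mp\kappa_q(c)w_q/6+O(w^2)$ and moves $c_q$ by $\pm w_q/4+O(w^2)$, with upper signs for the right child. Other splits change neither quantity. So for any child $i'$ of $i$,
$$\log H^{i'}_q-\log H^i_q=-\tfrac23\kappa_q(c^i)\,(c_q^{i'}-c_q^i)+O\big((w^i)^2\big).$$

Let $\omega$ be an infinite branch, with limit point $x(\omega)$. Widths decay geometrically by Lemma A.2, so $H_q^i$ converges along $\omega$, uniformly in $\omega$, to some $H_q(\omega)>0$. Summing the increments below any node $i$ of $\omega$ gives
$$\log H_q(\omega)=\log H^i_q-\tfrac23\kappa_q(c^i)\big(x_q(\omega)-c^i_q\big)+O\big((w^i)^2\big).\tag{7}$$
Both $x(\omega)$ and $H_q(\omega)$ are continuous on the space of branches $\{l,r\}^{\mathbb N}$.

The $H_q^i$ and the aspect ratios are bounded above and below. Hence the integer vector $k=(n^i_q-n^i_p)_q$ takes finitely many values over the tree. On each branch, some value recurs at infinitely many splits along $p$. Multiplying (6) by $4^{n^i_p}$ and passing to the limit gives
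$$\sum_q4^{-k_q}H_q(\omega)^2F_q(x(\omega))=0.\tag{8}$$
For each $k$, the branches satisfying (8) form a closed set. Finitely many of these sets cover the space, so one has interior. Thus there are a node $A$ and a single $k$ such that (8) holds for all branches through $A$.

**Step 3: Differentiating along the tree.** Let $\mathcal G$ be the vector space of analytic maps $G:Q\to\mathbb R^P$ such that
$$\sum_qH_q(\omega)^2G_q(x(\omega))=0\quad\text{for all }\omega\text{ through }A.$$
Define
$$(\mathcal D_jG)_q=\partial_jG_q-\tfrac43\,\mathbf 1\{j=q\}\,\kappa_qG_q .$$
We claim that $\mathcal D_j$ maps $\mathcal G$ into itself.

Take $G\in\mathcal G$ and a node $i$ below $A$. Every point $x$ of node $i$ is the limit of a branch through $i$. By (7) and Taylor expansion,
$$0=\sum_q(H_q^i)^2\Big[G_q(c^i)+\sum_j(\mathcal D_jG)_q(c^i)\,(x_j-c^i_j)\Big]+O\big((w^i)^2\big),$$
with a constant depending on $G$. Evaluate at the centers of the two faces normal to direction $j$, subtract, and divide by $w^i_j\ge\theta w^i$. This gives $\sum_q(H^i_q)^2(\mathcal D_jG)_q(c^i)=O(w^i)$. Letting $i$ descend along any branch through $A$ proves the claim.

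These operators need not commute, and as in the Frobenius theorem their commutators give new constraints. Take $G_q=4^{-k_q}F_q$, which defines an element of $\mathcal G$ with $G_p=0$. For $j\ne p$, the element $(\mathcal D_p\mathcal D_j-\mathcal D_j\mathcal D_p)G$ of $\mathcal G$ has $j$th component $-\frac43(\partial_p\kappa_j)G_j$, and its other components are zero. Since $H_j>0$, we get $F_j\,\partial_p\kappa_j=0$ on $A$, and hence on $Q$. This is (5).

**Step 4: Finding the subset $B$.** Group the variables into *blocks*, placing $p$ and $q$ together when $\lambda_p\equiv\lambda_q$. For a block $B$, write $\lambda_B$ for the common function and put $\beta_B=g-\lambda_Bf$. Both are free of $x_B$. With only one block they would be constants, contrary to the choice of $g$. For distinct blocks, wherever $\lambda_B\ne\lambda_{B'}$,
$$f=\frac{\beta_{B'}-\beta_B}{\lambda_B-\lambda_{B'}}.\tag{9}$$

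For disjoint sets of variables, say that $B$ *ignores* $B'$ if, for each $q\in B'$, the function $\partial_q\log|f_p|$ is the same for all $p\in B$ and is free of $x_B$. These are analytic identities, so they can be checked on any sub-box. They are equivalent to a representation
$$f=a+b\psi,\qquad a,b\text{ free of }x_B,\quad\psi\text{ free of }x_{B'},\tag{10}$$
with $a,b,\psi$ smooth in $(x_B,x_{B'})$. Indeed, (10) gives $\partial_q\log|f_p|=\partial_q\log|b|$. Conversely, let $\psi$ be $f$ with $x_{B'}$ frozen. Integrating in $x_{B'}$ gives $f_p=b\psi_p$ for all $p\in B$, with one $b$ free of $x_B$, and then $a=f-b\psi$ is free of $x_B$. This construction is smooth in all variables.

A block that ignores every other block ignores their union, which makes $f$ reducible. Draw an arrow $B\to B'$ between distinct blocks when $B$ does not ignore $B'$. It suffices to show that this finite graph has no directed cycle, for then some block has no outgoing arrow.

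*Claim 1. If $B\to B'$, then $\lambda_{B'}$ depends on $x_B$, and $\lambda_B$ is free of $x_{B'}$.*

If $\lambda_{B'}$ is free of $x_B$, then (9) has the form (10) with $\psi=\beta_{B'}$. This proves the first assertion.

For the second, suppose that $\partial_p\lambda_{B'}\not\equiv0$ and $\partial_q\lambda_B\not\equiv0$ for some $p\in B$ and $q\in B'$. We show that the two blocks then ignore each other. By (5) and analyticity, one of $\partial_q\kappa_p$ and $\partial_p\kappa_q$ vanishes identically. By symmetry, assume it is the first.

Work on a box where $\partial_p\lambda_{B'}$, $\partial_q\lambda_B$ and $\lambda_B-\lambda_{B'}$ do not vanish, and freeze the variables outside $B\cup B'$. Then $(\lambda_{B'},\beta_{B'})$ depends only on $x_B$, and $(\lambda_B,\beta_B)$ only on $x_{B'}$. On an $x_B$-segment in direction $p$, use $s=\lambda_{B'}$ as coordinate and write $\beta_{B'}=\phi(s)$. On an $x_{B'}$-segment in direction $q$, use $t=\lambda_B$ and write $\beta_B=\chi(t)$. On their product,
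$$f=-\frac{\phi(s)-\chi(t)}{s-t}.$$

Since $\partial_q\kappa_p\equiv0$, the slices at any $t_1\ne t_2$ are affinely related. Clearing denominators, there are constants $\alpha_1,\alpha_2$ with
$$\phi(s)\big[(s-t_2)-\alpha_1(s-t_1)\big]=\chi(t_1)(s-t_2)+(s-t_1)\big[\alpha_2(s-t_2)-\alpha_1\chi(t_2)\big].$$
The bracket on the left is nonzero at $s=t_1$. So $\phi$ extends to a rational function $\rho$ with numerator of degree at most two and denominator of degree at most one, and $\rho(t_1)=\chi(t_1)$. The extension is unique and $t_1$ was arbitrary, so $\rho$ also extends $\chi$.

The two segments can be varied independently, so the same $\rho$ serves for all of them. Thus
$$f=-\frac{\rho(\lambda_{B'})-\rho(\lambda_B)}{\lambda_{B'}-\lambda_B}.$$
According as $\rho$ is a polynomial or has a pole $s_0$, this equals
$$\alpha_3+\alpha_4(\lambda_B+\lambda_{B'})\qquad\text{or}\qquad\alpha_3+\frac{\alpha_4}{(\lambda_B-s_0)(\lambda_{B'}-s_0)}.$$
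Both have the form (10) in either order of the blocks. This holds for every value of the frozen variables, which proves Claim 1.

*Claim 2. Let $B,B',B''$ be distinct blocks. If $B\to B'$ and $\lambda_{B'}$ is free of $x_{B''}$, then $\lambda_B$ is free of $x_{B''}$.*

Suppose not. By Claim 1, $B$ ignores $B''$, so $f=a+b\psi$ with $a,b$ free of $x_B$ and $\psi$ free of $x_{B''}$. Pick $q\in B'$. Regard $f_q$ as a family of functions of $x_B$ indexed by $x_{B''}$, with all other variables frozen. This family lies in $\operatorname{span}\{1,\psi,\psi_q\}$.

On the other hand, $\lambda_B$ is free of $x_{B'}$ by Claim 1, so (9) gives
$$f_q=\frac{-\partial_q\beta_B}{\lambda_B-\lambda_{B'}}.$$
The numerator is free of $x_B$, and it is nonzero because $f_q\ne0$. Choose a box on which the denominator, some $x_B$-derivative of $\lambda_{B'}$ and some $x_{B''}$-derivative of $\lambda_B$ are all nonzero. There the family contains nonzero multiples of $1/(t-\lambda_{B'}(x_B))$ for infinitely many $t$, with one and the same nonconstant function $\lambda_{B'}$. These are linearly independent, a contradiction. Claim 2 follows.

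Finally, suppose $B_1\to\cdots\to B_n\to B_1$ is a cycle of distinct blocks. By Claim 1, $\lambda_{B_{n-1}}$ is free of $x_{B_n}$. Applying Claim 2 backwards along the cycle, so is $\lambda_{B_1}$. This contradicts Claim 1 for the arrow $B_n\to B_1$. ∎

**Remark A.4.** *If $f$ is analytic and depends on every variable, and the depth-$K$ fits of $T$ converge to $f$ in $L^2$, then $T$ has a node on which no partial derivative vanishes.*

*Proof.* Along a subsequence of depths, the variance of $f$ on the node containing $x$ tends to zero for almost every $x$. Choose such an $x$ at which no partial derivative vanishes. Its nodes decrease to a possibly degenerate box, and their uniform laws converge weakly to the uniform law on that box. So $f$ is constant on the limit box, which must therefore be $\{x\}$. Any sufficiently deep node containing $x$ will do. ∎

### A.4 Proof of Theorem 4.3

We first turn uniqueness into stability, by a compactness argument in the style of the Peetre–Tartar lemma. Call a tree *$k$-good* if every node of depth less than $k$ has a regular split whose gain $\Delta_f$ is within $1/k$ of the best gain for that node.

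**Lemma A.5.** *If $f$ is identifiable, there is an integer $k$ such that, for every $k$-good tree and every $g\in\mathcal C$ with $g(0)=g(e_1)=0$,*
$$\|g\|_*\le k\Big(\|Rg\|+\max_{\operatorname{depth}(i)<k}|L_ig|\Big).$$

*Proof.* Otherwise there are $k$-good trees $T_k$ and functions $g_k$, vanishing at $0$ and $e_1$, with $\|g_k\|_*=1$ and with the quantity in parentheses less than $1/k$.

Along a diagonal subsequence, each node's split variable stabilizes and its threshold converges. Regularity keeps the limiting boxes nondegenerate. By continuity of the gain, the limit $T$ is a population CART tree for $f$.

Along a further subsequence, the vertex values of $g_k$ converge. By Lemma A.3, $g_k$ is then Cauchy in $\mathcal C$. Its limit $g$ has $\|g\|_*=1$ and lies in $W(T)$, so $g=\alpha f+\beta$. But $g(0)=g(e_1)=0$ and $f(0)\ne f(e_1)$, so $g=0$, a contradiction. ∎

**Proposition A.6.** *For each $j\ge3$, identifiable functions are open and dense among the monotone functions in $C^j(Q)$.*

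*Proof.* Let $f$ be identifiable, with $k$ as in Lemma A.5, and let $\tilde f$ be sufficiently close to $f$. By (4) applied to $\tilde f$, and continuity of the gain in the function, every population tree $\tilde T$ for $\tilde f$ is $k$-good for $f$. Given $g\in W(\tilde T)$, subtract a member of $\operatorname{span}\{1,\tilde f\}$ to arrange $g(0)=g(e_1)=0$. By Section A.2, $R_pg=(\tilde\kappa_p-\kappa_p)g_p$. Hence
$$\|g\|_*\le k\max_p\|\tilde\kappa_p-\kappa_p\|_\infty\,\|g\|_*,$$
which forces $g=0$. This proves openness.

For density, approximate by a polynomial. Then add small multiples of the monomials $x_p^2x_q$ so that $\partial_q\kappa_p(0)\ne0$ for all $p\ne q$. The result is irreducible, and Theorem 4.2 applies. ∎

The next lemma bounds the error in the threshold equations under noise. It uses the usual cube-root balance (Kim and Pollard, 1990), but does not need the population maximizer to be unique. Put $\xi=\log N/N$.

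**Lemma A.7.** *Suppose Assumptions 0, 1 and 2 hold, $h\to0$ and $\xi/h^{P+2}\to0$. Fix $k$. For large $N$, with probability at least $1-1/N$, the sample tree is $k$-good, and every node with $w^i\ge h$ has a regular split satisfying*
$$|L_if|\le C\big(\xi/(w^i)^{P+5}\big)^{1/3}.$$

*Proof.* **Concentration.** With probability at least $1-1/N$, the following hold for all boxes $A\subset Q$, whichever faces are included, and for both $\zeta_n=1$ and $\zeta_n=y_n$:
$$\Big|\frac1N\sum_{x_n\in A}\zeta_n-\mathbb E\big[\zeta_1\mathbf 1\{x_1\in A\}\big]\Big|\le C\big(\sqrt{|A|\xi}+\xi\big),\qquad\Big|\sum_{x_n\in A}\epsilon_n\Big|\le C\sqrt{n_A\log N}.\tag{11}$$
Here $|A|$ is the volume and $n_A$ the count.

For the first bound, apply Bernstein's inequality to $1$, $y_n$ and $|y_n|$ on the at most $(N+1)^{2P}$ boxes with corners on the grid of mesh $1/N$. Any box differs from a possibly empty grid box inside it by a subset of $2P$ grid slabs of volume $1/N$, and these contribute $O(\xi)$. For the second, condition on the inputs and take a union bound over the at most $N^{2P}$ nonempty subsets cut out by boxes. The rest of the proof is deterministic.

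**Normalization.** Take a box $A$ with $w\ge h$ and all sides at least $\theta w$. Put $\eta=\sqrt{\xi/w^{P+2}}$, which tends to zero uniformly over such boxes. Fix a variable $p$. Let $A_s$ be the left child at relative position $s$, and let $\mu$ be the mean of $f$ on $A$. Set
$$S(s)=\frac1{N|A|w}\sum_{x_n\in A_s}(y_n-\mu),\qquad U(s)=\frac{n_{A_s}}{N|A|},\qquad Z(s)=\big(S(s),U(s),S(1),U(1)\big).$$
The population counterpart is $Z_0(s)=(S_0(s),s,0,1)$, with $S_0(s)=(|A|w)^{-1}\int_{A_s}(f-\mu)$. This has uniformly bounded derivatives up to order two, since $S_0'=(\bar f-\mu)/w$ and $S_0''=w_p\bar f'/w$. By (11), the error $E=Z-Z_0$ satisfies
$$|E(s)|\le C\eta,\qquad|E(s)-E(s')|\le C\big(\eta\sqrt{|s-s'|}+\eta^2\big).$$

Direct calculation gives $\hat\Phi:=\hat\Delta/w^2=\Psi(Z)$ and $\Phi:=\Delta_f/w^2=\Psi(Z_0)$, where
$$\Psi(z)=\frac{(z_1z_4-z_2z_3)^2}{z_4^2\,z_2\,(z_4-z_2)}.$$
Let $s_0=(m/(8PM))^2\le\theta$. For $s\in[s_0/2,1-s_0/2]$, the function $\Psi$ is smooth on a fixed neighborhood of the values $Z_0(s)$, and $\hat\Phi-\Phi=\int_0^1\nabla\Psi(Z_0+tE)\cdot E\,dt$. On this interval, therefore,
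$$|\Phi''|\le C,\qquad|\hat\Phi-\Phi|\le C\eta,\qquad\big|(\hat\Phi-\Phi)(s)-(\hat\Phi-\Phi)(s')\big|\le C\big(\eta\sqrt{|s-s'|}+\eta^2\big).\tag{12}$$

**Regularity.** The oscillation of $f$ on $A$ is at most $PMw$. With the second bound in (11), this gives for every split
$$\sqrt{\hat\Phi(s)}\le PM\sqrt{\min(s,1-s)+C\eta}+C\eta .$$
Outside $[s_0,1-s_0]$ the right side is at most $m/8+o(1)$. Bisecting the longest side achieves at least $m/4-o(1)$, by Lemma A.2 and (12).

So the chosen split has $\hat s\in[s_0,1-s_0]$. The population optimum is regular, so it lies in this range too. By (12), the chosen split has $\Delta_f$ within $C\eta w^2$ of the best, and it is regular by Lemma A.2(a).

Induction from the root now covers every node with $w\ge h$. Nodes of depth less than $k$ have $w\ge\theta^k\ge h$ for large $N$, so the tree is $k$-good.

**The first-order condition.** Take $\delta=\eta^{2/3}$. Since $\hat\Phi(\hat s\pm\delta)\le\hat\Phi(\hat s)$, the bounds (12) give
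$$|\Phi'(\hat s)|\,\delta\le C\big(\delta^2+\eta\sqrt\delta+\eta^2\big),$$
and so $|\Phi'(\hat s)|\le C\eta^{2/3}$. In (1) we have $|\mu_r-\mu_l|\ge m\theta w/2$. Hence $|\mu_l+\mu_r-2\bar f(\tau)|\le Cw\eta^{2/3}$, and $|L_if|\le C\eta^{2/3}/w$. This is the stated bound. ∎

*Proof of Theorem 4.3.* Take $k$ from Lemma A.5. In both parts, the tree is $k$-good, its first $k$ levels lie in $I_h$, all nodes with $w^i\ge h$ have regular splits, and
$$\max_{i\in I_h}|L_if|\le Ch^r.\tag{13}$$
In (a) this follows from Lemma A.2 and $L_if=0$. In (b) it holds on the event of Lemma A.7, because $\xi/h^{P+5}=h^{3r}$.

We now prove a sampling inequality, of the kind used in scattered data approximation (Wendland and Rieger, 2005). Let $g\in C^{r+2}$ satisfy $g(0)=g(e_1)=0$, and fix $x$ and $p$. For small $h$, the path to $x$ has at least $j_0$ nodes in $I_h$. One of the last $j_0$ of them splits along $p$, and it has $w^i\le\theta^{-j_0}h$. By (3) and (13), this node has $|\hat\kappa_i-\kappa_p(x)|\le Ch$. Then (2) gives
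$$|R_pg(x)|\le|L_ig|+Ch\big(\|\nabla g_{pp}\|_\infty+\|\nabla g_p\|_\infty+\|g_p\|_\infty\big).$$

The Landau–Kolmogorov interpolation inequality on the cube states that
$$\|\nabla u\|_\infty\le C\big(\delta^{-1}\|u\|_\infty+\delta^{r-1}\|u\|_{C^r}\big)\qquad(0<\delta\le1).$$
Apply it to $g_p$ and $g_{pp}$ with $\delta=h/\varepsilon$, where $h\le\varepsilon\le1$. Together with Lemma A.5, this gives
$$\|g\|_*\le C\Big(\max_{i\in I_h}|L_ig|+\varepsilon\|g\|_*+\varepsilon^{1-r}h^r\|g\|_{C^{r+2}}\Big),$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le1/2$ and absorb the middle term. We obtain $\|g\|_*\le CJ(g)$ for all small $h$.

Take $g=\hat g-f^\circ$. Since $J$ is a norm,
$$J(g)\le J(\hat g)+J(f^\circ)\le3J(f^\circ).$$
By (13) and $L_i1=0$, we have $J(f^\circ)\le Ch^r$. ∎

### A.5 Implications for Active Subspaces and Integrated Gradients

For a probability measure $\pi$ on $Q$ and a reference point $x^*\in Q$, write
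$$\mathbf C^f_\pi=\int\nabla f\,\nabla f^\top d\pi,\qquad IG^f(x)=(x-x^*)\odot\int_0^1\nabla f\big(tx+(1-t)x^*\big)\,dt .$$

**Corollary A.8.** *In the setting of Theorem 4.3(b), let $\alpha=f(e_1)-f(0)$. The following hold for large $N$ with probability at least $1-1/N$.*

*(a) Uniformly in $\pi$, $x$ and $x^*$,*
$$\mathbf C^{\hat g}_\pi=\alpha^{-2}\mathbf C^f_\pi+O(h^r),\qquad IG^{\hat g}(x)=\alpha^{-1}IG^f(x)+O(h^r).$$
*In particular, the skeleton estimates any active subspace with a fixed eigenvalue gap to within angle $O(h^r)$.*

*(b) Suppose the sample means $\hat\mu_l,\hat\mu_r$ of the root's two children are retained, and set*
$$\hat f=\hat\mu_l+\frac{\hat\mu_r-\hat\mu_l}{\mu_r(\hat g)-\mu_l(\hat g)}\,\big(\hat g-\mu_l(\hat g)\big).$$
*Then $\|\hat f-f\|_*=O(h^r)$.*

*Proof.* Part (a) follows from $\|\nabla\hat g-\nabla f/\alpha\|_\infty\le Ch^r$ and the Lipschitz dependence of a separated eigenspace on its matrix.

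For (b), the formula returns $f$ exactly when $\hat g$ is replaced by $f^\circ$ and the sample means by $\mu_l(f)$ and $\mu_r(f)$. Its denominator is then at least $m/(2M)$ in modulus. The root split is regular, so by (11) the sample means have error $O(\sqrt\xi)=O(h^r)$. Theorem 4.3 bounds the error in $\hat g$. ∎
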